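# Bundle Method for Linearly Perturbed DC Programs: Finite Length and a Logarithmic Average Number of Serious Steps

Claude

*Autonomous unpublished manuscript*

We study a downshift bundle method for programs on a compact convex set whose objective and constraint are given as differences of lower-$C^2$ functions, all possibly nonsmooth. A linear term is subtracted from the objective. Under a constraint qualification and from feasible starting points, the predicted decrease falls below $\varepsilon$ after $O(\log(1/\varepsilon))$ serious steps and $O(1/\varepsilon)$ trial steps, on average over the linear terms in a ball. The constants depend on the problem and its dimension. For almost every linear term, the serious iterates have finite length and converge to a Karush–Kuhn–Tucker point in the DC sense. No definability is assumed, and an example shows that the Kurdyka–Łojasiewicz inequality can fail for a set of linear terms of positive measure.

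*Keywords:* Nonsmooth optimization, bundle method, DC programming, average complexity, nearly critical values

## 1. Introduction

Convergence theorems for nonconvex bundle methods usually state that every accumulation point of the serious iterates is critical. Building on the downshift of Mifflin [15], the proximity control of Noll, Prot and Rondepierre [16] and the progress function of Polak [19], Dao [5] proved such a theorem for constrained problems whose objective is, at each point, either lower-$C^1$ or upper-$C^1$. The whole sequence converges if the critical set is totally disconnected [5, Corollary 9.9]. These results do not say how many steps the method takes or how far it travels.

We address both questions for functions in which the two kinds of nonsmoothness may occur at the same point. Consider the problem

$$\begin{array}{ll}\text{minimize}& f_v(x):=f(x)-v^\top x\\ \text{subject to}& h(x)\leqslant0,\quad x\in\mathbf C,\end{array}\tag{1}$$

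where $\mathbf C\subset\mathbb R^n$ is compact and convex, $f=f_1-f_2$, $h=h_1-h_2$, and $f_1,f_2,h_1,h_2$ are lower-$C^2$. This includes all differences of finite convex functions (DC functions). The vector $v$ is called the *tilt*. It may be a deliberate perturbation or come from noise in the data.

Without further hypotheses, the usual bound for reaching a residual $\eta$ in DC programming is $O(\eta^{-2})$ iterations; see [1] for the DC algorithm. Faster rates and finite length are normally derived from a Kurdyka–Łojasiewicz (KL) inequality [3] or an error bound. This is done for the DC algorithm with subanalytic data in [13], and for bundle methods with weakly convex data in [2] and, most recently, [23]. Almost every tilt gives strong regularity properties to a semialgebraic problem [8], and makes the critical points of a lower-$C^2$ function nondegenerate [9].

We show that a generic tilt is enough for general DC data. The method is that of [5], with $f_2$ and $h_2$ linearized at the serious iterate, as is customary in DC programming [6, 18, 21]. Under a constraint qualification, and for the worst feasible starting point, Theorem 6.1 gives the following.

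- On average over $v$ in a ball, the predicted decrease falls below $\varepsilon$ after $O(\log(1/\varepsilon))$ serious steps and $O(1/\varepsilon)$ trial steps. Here $\varepsilon$ corresponds to $\eta^2$. The usual worst-case argument gives $O(1/\varepsilon)$ and $O(1/\varepsilon^2)$.
- For almost every $v$, the serious iterates have finite length and converge to a single Karush–Kuhn–Tucker point in the DC sense.

These are the orders known for bundle methods on nonsmooth convex problems with quadratic growth [7]. If the constraint is also perturbed generically, finite length holds without a constraint qualification and from any starting point (Theorem 6.5). The logarithmic bound also holds for the classical DC algorithm (Corollary 6.6).

The usual KL analysis cannot give these results, because the KL inequality and all Hölder error bounds may fail at the global minimizer for a set of tilts of positive measure (Proposition 7.1). We prove instead that the values of $f_v$ at its $\varepsilon$-critical points lie in intervals of length $O(\varepsilon)$ whose average number is bounded independently of $\varepsilon$ (Theorem 4.1).

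Nearly critical values of smooth maps were studied by Yomdin [24], and averaging over perturbations is the idea of smoothed analysis [22]. Our proof adapts the regions of Macbeath [14] and the covering method of Ewald, Larman and Rogers [10]. That method was applied to DC functions by Pavlica and Zajíček [17] and by Fu, Pokorný and Rataj [11], whose work is closest to ours on the geometric side. Their bound on the Minkowski content of the set of tangent elements implies generic finiteness of the critical set. What we add is the treatment of approximate critical points and the localization of their values to precision $\varepsilon$, which allows iterations to be counted.

The method needs the decompositions of $f$ and $h$, and our constants grow at least exponentially with $n$. Also, we count the steps of each size without controlling their order, so we do not claim R-linear convergence of the iterates.

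Sections 2 and 3 describe the algorithm. Section 4 proves the theorem on nearly critical values. The inner and outer loops are analyzed in Sections 5 and 6, and Section 7 contains the example.

## 2. Progress function

We write $\partial$ for the Clarke subdifferential and $N_{\mathbf C}$ for the normal cone. A lower-$C^2$ function is locally a convex function minus a multiple of $\|\cdot\|^2$ [20, Theorem 10.33]. Since $\mathbf C$ is compact and convex, there is $L>0$ such that each $\psi\in\{f_1,f_2,h_1,h_2\}$ satisfies

$$\|g\|\leqslant L,\qquad \psi(z)\geqslant\psi(x)+g^\top(z-x)-L\|z-x\|^2\tag{2}$$

for all $x,z\in\mathbf C$ and $g\in\partial\psi(x)$. In particular, $\psi+L\|\cdot\|^2$ is convex on $\mathbf C$.

A feasible point $x$ is a *Karush–Kuhn–Tucker (KKT) point in the DC sense* if, for some $\nu\geqslant0$,

$$v\in\partial f_1(x)-\partial f_2(x)+\nu\big(\partial h_1(x)-\partial h_2(x)\big)+N_{\mathbf C}(x),\qquad\nu h(x)=0.\tag{3}$$

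This is the usual Clarke condition if one component of $f$ and one component of $h$ are $C^1$ near $x$. In general it is weaker.

We call $x\in\mathbf C$ a *critical point of $h$* if $0\in\partial h_1(x)-\partial h_2(x)+N_{\mathbf C}(x)$. For a number $\bar h\geqslant0$, our constraint qualification is:

**(Q)** No critical point $x$ of $h$ satisfies $0\leqslant h(x)\leqslant\bar h$.

The case $\bar h=0$ suffices for feasible starting points.

Fix $\mu>0$, let $x\in\mathbf C$ be the current iterate, and put $H=h(x)_+=\max\{h(x),0\}$. The *progress function* of [19, 5] is

$$F(y,x)=\max\{f_v(y)-f_v(x)-\mu H,\ h(y)-H\}.$$

Choose $\sigma\in\partial f_2(x)$ and $\sigma'\in\partial h_2(x)$, and define $G=\max\{G^0,G^1\}$, where

$$\begin{aligned}G^0(y)&=f_1(y)-f_1(x)-(v+\sigma)^\top(y-x)-\mu H,\\ G^1(y)&=h_1(y)-h_2(x)-\sigma'^\top(y-x)-H.\end{aligned}$$

Then $G^0(x)=-\mu H$, $G^1(x)=h(x)-H$ and $G(x)=0$. Every $g\in\partial G(y)$ is a convex combination of subgradients of the active branches [4, Proposition 2.3.12]. For $y,z\in\mathbf C$, (2) therefore gives $\|g\|\leqslant2L+\|v\|$ and

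$$F(y,x)\leqslant G(y)+L\|y-x\|^2,\qquad G(z)\geqslant G(y)+g^\top(z-y)-L\|z-y\|^2.\tag{4}$$

## 3. Tangent program and proximity control

The *exactness plane* is $m_0=g_0^\top(\cdot-x)$ with $g_0\in\partial G(x)$. Given $y\in\mathbf C$ and $g\in\partial G(y)$, the tangent $t=G(y)+g^\top(\cdot-y)$ yields the *cutting plane*

$$m=t-\big[t(x)+c\|y-x\|^2\big]_+.$$

A *working model* $\phi_k$ is the maximum of $m_0$ and finitely many convex combinations of $m_0$ and cutting planes. Points from earlier loops may be reused, provided their planes are recomputed for the current $G$ and $x$.

With a symmetric matrix $Q$, put $\Phi_k=\phi_k+\frac12(\cdot-x)^\top Q(\cdot-x)$. The trial step $y^k$ solves the *tangent program*

$$\underset{y\in\mathbf C}{\text{minimize}}\quad\Phi_k(y)+\frac{\tau_k}2\|y-x\|^2.\tag{5}$$

Write $d_k=y^k-x$ and $B_k=Q+\tau_kI$. The number $\delta_k=-\Phi_k(y^k)$ is the *predicted decrease*. The optimality condition for (5) provides a convex combination $m_k^*$ of the planes active at $y^k$, whose slope $g_k^*$ satisfies

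$$(g_k^*+B_kd_k)^\top(z-y^k)\geqslant0\quad\text{for all }z\in\mathbf C.\tag{6}$$

This is the *aggregate plane*.

**Algorithm 3.1.** Parameters: $0<\gamma<\tilde\gamma<1<\theta$, positive numbers $c,\mu,\kappa,q$, and $T>q+\kappa$.

**Step 1** (Initialization). Choose $x^1\in\mathbf C$ and put $j=1$.

**Step 2** (Start of the inner loop). Put $x=x^j$ and $k=1$. Choose $\sigma,\sigma'$, a working model $\phi_1$, a matrix $-qI\preceq Q\preceq qI$, and $\tau_1\in[\kappa,T]$ with $Q+\tau_1I\succeq\kappa I$.

**Step 3** (Tangent program). Solve (5). Stop if $\delta_k=0$.

**Step 4** (Acceptance test). If $F(y^k,x)\leqslant-\gamma\delta_k$, make a *serious step*: put $x^{j+1}=y^k$ and $\Delta_j=\delta_k$, increase $j$, and go to Step 2.

**Step 5** (Null step). Draw a cutting plane $m_k$ at $y^k$. Choose a working model $\phi_{k+1}\geqslant\max\{m_0,m_k,m_k^*\}$.

**Step 6** (Proximity control). Let $M_k=\max\{m_0(y^k),m_k(y^k)\}+\frac12d_k^\top Qd_k$. Put $\tau_{k+1}=\theta\tau_k$ if $M_k\leqslant-\tilde\gamma\delta_k$, and $\tau_{k+1}=\tau_k$ otherwise. Increase $k$ and go to Step 3.

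A *run* is any execution of the algorithm. All its free choices may depend on $v$. Three planes suffice in Step 5. If $f_2=h_2=0$, then $G=F$, and we recover [5, Algorithm 5.1] apart from the stopping test, the lower bound on $\tau_1$ and the way old planes are reused.

## 4. Nearly critical values

In this section $p_1,p_2$ are arbitrary continuous functions on $\mathbf C$, and $p_v(x)=p_1(x)-p_2(x)-v^\top x$. Let $K\geqslant1$ and $\varepsilon>0$. We say that $x\in\mathbf C$ is *$(K,\varepsilon)$-critical for $v$* if there are vectors $g_1,g_2$ of norm at most $K$ such that $v=g_1-g_2$ and

$$p_l(z)\geqslant p_l(x)+g_l^\top(z-x)-K\big(\|z-x\|^2+\varepsilon\big)\qquad(z\in\mathbf C,\ l=1,2).\tag{7}$$

The triple $(x,g_1,g_2)$ is then called a *certificate*.

**Theorem 4.1.** *Let $\mathbf C$ be contained in the ball $B(0,R)$. For every $\varepsilon>0$ there are finitely many points $x_i\in\mathbf C$ and compact convex sets $V_i\subset\mathbb R^n$ with*

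$$\sum_i\operatorname{vol}V_i\leqslant\operatorname{vol}B\big(0,416K(3+8R)\big)$$

*and with the following property. Whenever $x$ is $(K,\varepsilon)$-critical for $v$, there is an index $i$ such that*

$$v\in V_i,\qquad\|x-x_i\|\leqslant2\sqrt\varepsilon,\qquad|p_v(x)-p_v(x_i)|\leqslant7K\varepsilon.$$

The bound on the volumes does not depend on $\varepsilon$. For the proof, given a convex function $\psi:\mathbb R^n\to\mathbb R$, put

$$D(\zeta,b)=\psi(\zeta+b)+\psi(\zeta-b)-2\psi(\zeta),\qquad\mathcal M(\zeta)=\{b:\|b\|\leqslant1,\ D(\zeta,b)\leqslant\varepsilon\}.$$

The function $D(\zeta,\cdot)$ is convex, even and zero at $0$. Hence $\mathcal M(\zeta)$ is compact, convex and symmetric. The next lemma is a functional form of standard properties of Macbeath regions [10].

**Lemma 4.2.** *Let $\xi\in\zeta+\frac12\mathcal M(\zeta)$.*

(*i*) *If both points $\xi\pm b$ lie in $\zeta+\mathcal M(\zeta)$, then $D(\xi,b)\leqslant2\varepsilon$.*

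(*ii*) *If $t\geqslant0$, $D(\xi,b)\leqslant t\varepsilon$ and $\|b\|\leqslant t+2$, then $b\in(t+2)\mathcal M(\zeta)$.*

(*iii*) *$\mathcal M(\zeta)\subset4\mathcal M(\xi)$ and $\mathcal M(\xi)\subset3\mathcal M(\zeta)$.*

**Proof.** (*i*) Subtracting an affine function does not change $D$, so we may assume $\psi\geqslant0=\psi(\zeta)$. Then $\psi\leqslant\varepsilon$ on $\zeta+\mathcal M(\zeta)$, which gives the claim.

(*ii*) Write $\xi=\zeta+a$. Since $\zeta\pm\frac b2=\frac12(\xi\pm b)+\frac12(\zeta-a)$, convexity gives

$$D(\zeta,b/2)\leqslant\tfrac12D(\xi,b)+D(\zeta,a)\leqslant\tfrac{t+2}2\,\varepsilon.$$

Hence $D(\zeta,b/(t+2))\leqslant\varepsilon$.

(*iii*) If $b\in\mathcal M(\zeta)$, then $D(\xi,b/2)\leqslant2\varepsilon$ by (*i*), so $b/4\in\mathcal M(\xi)$. The second inclusion is (*ii*) with $t=1$. □

**Proof of Theorem 4.1.** Dividing $p_l$, $g_l$ and $v$ by $K$, we may assume $K=1$. Put

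$$u_l=p_l+2\|\cdot\|^2,\qquad u=u_1+u_2,\qquad\psi(\xi)=\max_{z\in\mathbf C}\{\xi^\top z-u(z)\}.$$

The function $\psi$ is convex and $R$-Lipschitz, and we apply Lemma 4.2 to it.

With a certificate $(x,g_1,g_2)$ associate the vectors $\xi_l=g_l+4x$ and their *sum* $\xi=\xi_1+\xi_2$. Then $\xi_1-\xi_2=v$ and $\|\xi\|\leqslant2+8R$. Inequality (7) becomes

$$e_l(z):=u_l(z)-u_l(x)-\xi_l^\top(z-x)\geqslant\|z-x\|^2-\varepsilon\qquad(z\in\mathbf C).\tag{8}$$

*Choice of the cover.* Take a maximal family of certificates, with points $x_i$, tilts $v_i$ and sums $\zeta_i$, such that the sets $\zeta_i+\frac1{26}\mathcal M(\zeta_i)$ are pairwise disjoint. These sets lie in $B(0,3+8R)$. Since $\psi$ is Lipschitz, they all contain balls of a common positive radius, so the family is finite. Define

$$V_i=v_i+16\,\mathcal M(\zeta_i).$$

The volume bound follows from disjointness and $16\cdot26=416$.

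Now let $(x,g_1,g_2)$ be any certificate, with tilt $v$ and sum $\xi$. By maximality, $\xi+\frac1{26}\mathcal M(\xi)$ meets some $\zeta_i+\frac1{26}\mathcal M(\zeta_i)$ at a point $\hat\xi$. Lemma 4.2(*iii*) gives $\mathcal M(\xi)\subset4\mathcal M(\hat\xi)\subset12\mathcal M(\zeta_i)$. Therefore

$$a:=\xi-\zeta_i\in\tfrac12\mathcal M(\zeta_i).$$

Write $x',v',\xi_1',\xi_2',\zeta$ for the data of the $i$th certificate.

*Points and values.* By (8) for that certificate, $\psi(\zeta)\leqslant\zeta^\top x'-u(x')+2\varepsilon$. We also have $\psi(\zeta+a)\geqslant\xi^\top x-u(x)$ and $\psi(\zeta-a)\geqslant(\zeta-a)^\top x'-u(x')$. Thus

$$\varepsilon\geqslant D(\zeta,a)\geqslant u(x')-u(x)-\xi^\top(x'-x)-4\varepsilon=e_1(x')+e_2(x')-4\varepsilon.$$

Together with (8), this gives $2\|x'-x\|^2\leqslant7\varepsilon$ and $-\varepsilon\leqslant e_l(x')\leqslant6\varepsilon$. Since $p_v(x')-p_v(x)=e_1(x')-e_2(x')$, both required estimates follow.

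*Tilts.* We exchange components between the two certificates. With $\bar\xi=\frac12(\xi+\zeta)$ and $b=\frac12(v-v')$, we have

$$\bar\xi+b=\xi_1+\xi_2',\qquad\bar\xi-b=\xi_1'+\xi_2.$$

By (8), $\xi_l^\top z-u_l(z)\leqslant\xi_l^\top x-u_l(x)+\varepsilon$ on $\mathbf C$, and likewise for the primed data. Adding these four inequalities in pairs and maximizing over $z$, we obtain

$$\begin{aligned}\psi(\bar\xi+b)+\psi(\bar\xi-b)&\leqslant\big[\xi^\top x-u(x)\big]+\big[\zeta^\top x'-u(x')\big]+4\varepsilon\\&\leqslant\psi(\xi)+\psi(\zeta)+4\varepsilon.\end{aligned}$$

Hence $D(\bar\xi,b)\leqslant D(\bar\xi,a/2)+4\varepsilon\leqslant6\varepsilon$ by Lemma 4.2(*i*). As $\|b\|\leqslant2$, Lemma 4.2(*ii*) gives $b\in8\mathcal M(\zeta)$. This means $v\in V_i$. □

Let $N_\varepsilon(v)$ be the number of sets $V_i$ containing $v$. It is a Borel function whose integral is bounded independently of $\varepsilon$. The first consequence is essentially contained in [11].

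**Corollary 4.3.** *For almost every $v$, only finitely many $x\in\mathbf C$ satisfy $v\in\partial f_1(x)-\partial f_2(x)+N_{\mathbf C}(x)$.*

**Proof.** Let $\|v\|\leqslant r$, $p_l=f_l$ and $K=1+L+r$. For such a point $x$, choose $g_2\in\partial f_2(x)$ with $g_1:=v+g_2\in\partial f_1(x)+N_{\mathbf C}(x)$. By (2), $x$ is $(K,\varepsilon)$-critical for every $\varepsilon$. These points are therefore covered by $N_\varepsilon(v)$ balls of radius $2\sqrt\varepsilon$. Their number is at most $\liminf_iN_{4^{-i}}(v)$, which is finite almost everywhere by Fatou's lemma. □

A finite or infinite sequence $x^j\in\mathbf C$, with a number $\Delta_j>0$ attached to each step, is a *$K$-descent sequence for $v$* if at every step

$$x^j\text{ is }(K,\Delta_j)\text{-critical for }v,\qquad p_v(x^{j+1})\leqslant p_v(x^j)-\Delta_j/K.$$

Put $J_0=\{j:\Delta_j>1/4\}$ and $J_i=\{j:4^{-i-1}<\Delta_j\leqslant4^{-i}\}$ for $i\geqslant1$.

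**Proposition 4.4.** (*i*) *There are Borel functions $n_i\geqslant0$ with $\sup_i\int n_i\,dv<\infty$ such that every $K$-descent sequence for $v$ satisfies $\#J_i\leqslant n_i(v)$ for all $i\geqslant0$.*

(*ii*) *For almost every $v$ there is $A_v<\infty$ such that every $K$-descent sequence for $v$ satisfies $\sum_j\sqrt{\Delta_j}\leqslant A_v$ and*

$$\#\{j:\Delta_j>\varepsilon\}\leqslant A_v\log\frac1\varepsilon\,\Big(\log\log\frac1\varepsilon\Big)^2\qquad(0<\varepsilon\leqslant1/16).\tag{9}$$

**Proof.** (*i*) If the sequence has a step, then $\|v\|\leqslant2K$. So $\sum_j\Delta_j\leqslant K(\max p_v-\min p_v)$ is bounded by a constant, and we take for $n_0$ a multiple of the characteristic function of $B(0,2K)$.

Let $i\geqslant1$ and $\varepsilon=4^{-i}$. The points $x^j$, $j\in J_i$, are $(K,\varepsilon)$-critical. By Theorem 4.1, their values lie in $N_\varepsilon(v)$ intervals of length $14K\varepsilon$. By descent, any two of these values differ by more than $\varepsilon/(4K)$. Thus $n_i=(1+56K^2)N_\varepsilon$ has the required property.

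(*ii*) The function

$$\Lambda(v)=\sum_{i\geqslant0}\frac{n_i(v)}{(i+2)\log^2(i+2)}$$

is integrable, hence finite almost everywhere. Where it is finite, $\sum_{i\leqslant m}n_i(v)\leqslant\Lambda(v)(m+2)\log^2(m+2)$ for all $m$. This gives (9), and also a uniform finite bound on

$$\sum_j\sqrt{\Delta_j}\leqslant2\sum_{j\in J_0}\Delta_j+\sum_{i\geqslant1}2^{-i}n_i(v).\qquad\square$$

## 5. Analysis of the inner loop

Fix $r>0$ and let $\|v\|\leqslant r$. The constants below depend on $r$, the data and the parameters, but not on $v$, $x$ or the run. Since $\mathbf C$ is compact, the values of $G^0,G^1$ on $\mathbf C$, the slopes of all planes and the numbers $\delta_k$ are uniformly bounded.

**Lemma 5.1.** *There are constants $\bar\tau$ and $K_0$ such that the following hold at every counter $k$ of every inner loop.*

(*i*) *$2\delta_k\geqslant d_k^\top B_kd_k+\tau_k\|d_k\|^2\geqslant(\kappa+\tau_k)\|d_k\|^2$.*

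(*ii*) *$\tau_k\leqslant\bar\tau$.*

(*iii*) *There is $\lambda\in[0,1]$ with*

$$(1-\lambda)G^0(z)+\lambda G^1(z)\geqslant-K_0\big(\|z-x\|^2+\delta_k\big)\qquad(z\in\mathbf C).\tag{10}$$

**Proof.** Every plane $m$ of a working model satisfies

$$m(x)\leqslant0,\qquad m(z)\leqslant G(z)+2L\|z-x\|^2-\frac{2L}c\,m(x)\qquad(z\in\mathbf C).\tag{11}$$

For $m_0$ this follows from (4). For a cutting plane drawn at $y$, (4) gives $m(z)\leqslant G(z)+2L\|z-x\|^2+2L\|y-x\|^2$, and the downshift gives $c\|y-x\|^2\leqslant-m(x)$. Convex combinations preserve (11).

(*i*) From (6) and $m_k^*(y^k)=\phi_k(y^k)$ we get, for $z\in\mathbf C$,

$$\begin{aligned}m_k^*(z)&\geqslant\phi_k(y^k)-d_k^\top B_k(z-y^k)\\&=-\delta_k+\tfrac12d_k^\top B_kd_k+\tfrac12\tau_k\|d_k\|^2-d_k^\top B_k(z-x).\end{aligned}\tag{12}$$

Take $z=x$ and use $m_k^*(x)\leqslant0$ and $B_k\succeq\kappa I$.

(*ii*) If $\tau_k$ is increased, Steps 4 and 6 give $(\tilde\gamma-\gamma)\delta_k<F(y^k,x)-M_k$. By (4), the tangent $t$ at $y^k$ satisfies $t(x)\leqslant L\|d_k\|^2$. Hence $m_k(y^k)\geqslant G(y^k)-(L+c)\|d_k\|^2$, and

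$$F(y^k,x)-M_k\leqslant(2L+c+q/2)\|d_k\|^2.$$

By (*i*), $\tau_k<(4L+2c+q)/(\tilde\gamma-\gamma)$. We take for $\bar\tau$ the larger of $T$ and $\theta$ times this bound.

(*iii*) By (12), $m_k^*(x)\geqslant-\delta_k$. Combining (11) and (12) gives

$$G(z)+2L\|z-x\|^2\geqslant-(1+2L/c)\delta_k-\|B_kd_k\|^2-\|z-x\|^2.$$

Moreover, $\|B_kd_k\|^2\leqslant(q+\bar\tau)d_k^\top B_kd_k\leqslant2(q+\bar\tau)\delta_k$. Hence $G(z)\geqslant-K_0(\|z-x\|^2+\delta_k)$ on $\mathbf C$ for some $K_0\geqslant L$. The functions $G^0+K_0\|\cdot-x\|^2$ and $G^1+K_0\|\cdot-x\|^2$ are convex on $\mathbf C$, so the minimax theorem yields $\lambda$. □

The next estimate follows the usual efficiency analysis of null steps [12, 7].

**Lemma 5.2.** *There is a constant $K_1$ such that $k\delta_k\leqslant K_1$ at every counter $k$ of every inner loop.*

**Proof.** Let $\Psi_k$ be the objective of (5), and put $\omega_k=-\Psi_k(y^k)=\delta_k-\frac12\tau_k\|d_k\|^2$. Lemma 5.1 gives $\omega_k\geqslant\frac\kappa2\|d_k\|^2$, so

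$$\omega_k\leqslant\delta_k\leqslant(1+\bar\tau/\kappa)\,\omega_k.$$

Suppose that $y^k$ is a null step. By (6), the quadratic function $m_k^*+\frac12(\cdot-x)^\top B_k(\cdot-x)$ attains its minimum $-\omega_k$ over $\mathbf C$ at $y^k$. It lies below $\Psi_{k+1}$, whence

$$\omega_k-\omega_{k+1}\geqslant\tfrac\kappa2\|y^{k+1}-y^k\|^2.$$

If $\tau_{k+1}=\tau_k$, then $M_k>-\tilde\gamma\delta_k$, and so $\Psi_{k+1}(y^k)\geqslant-\omega_k+(1-\tilde\gamma)\delta_k$. The functions $\Psi_k$ have a common Lipschitz constant $L'$ on $\mathbf C$. Thus

$$\omega_k-\omega_{k+1}\geqslant(1-\tilde\gamma)\delta_k-L'\|y^{k+1}-y^k\|.$$

Use the first estimate if $\|y^{k+1}-y^k\|\geqslant(1-\tilde\gamma)\delta_k/(2L')$, and the second otherwise. Since $\delta_k$ is bounded, there is a constant $a>0$ with

$$\omega_k-\omega_{k+1}\geqslant a\delta_k^2\geqslant a\,\omega_k\omega_{k+1}.$$

So, as long as $\omega_k>0$, its reciprocal is nondecreasing and grows by at least $a$ whenever $\tau_k$ is unchanged. The parameter changes at most $\log_\theta(\bar\tau/\kappa)$ times. If $\delta_k>0$, it follows that

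$$k\leqslant1+\log_\theta(\bar\tau/\kappa)+1/(a\omega_k).$$

Multiplying by $\delta_k$ proves the lemma. □

**Remark 5.3.** The number $\sqrt{\delta_k}$ is a stationarity residual. Indeed, by (10), the minimizer $\hat x$ of $G+2K_0\|\cdot-x\|^2$ on $\mathbf C$ satisfies $\|\hat x-x\|\leqslant\sqrt{\delta_k}$. Hence $\operatorname{dist}(0,\partial G(\hat x)+N_{\mathbf C}(\hat x))\leqslant4K_0\sqrt{\delta_k}$.

## 6. Convergence of the outer loop

Consider all runs of Algorithm 3.1 with tilt $v$ and $h(x^1)\leqslant\bar h$. Let $S_\varepsilon(v)$ be the supremum of the number of serious steps with $\Delta_j>\varepsilon$. Let $W_\varepsilon(v)$ be the supremum of the total number of trial steps, up to and including the first with $\delta_k\leqslant\varepsilon$. Integrals of these functions are understood as upper integrals.

**Theorem 6.1.** *Let $\mathbf C$ be compact and convex, let $f_1,f_2,h_1,h_2$ be lower-$C^2$, and assume* (Q).

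(*i*) *For every $r>0$ there is a constant $A$ such that, for all $0<\varepsilon\leqslant1/2$,*

$$\int_{\|v\|\leqslant r}S_\varepsilon(v)\,dv\leqslant A\log\frac1\varepsilon,\qquad\int_{\|v\|\leqslant r}W_\varepsilon(v)\,dv\leqslant\frac A\varepsilon.$$

(*ii*) *For almost every $v$ there is $A_v<\infty$ such that every run with $h(x^1)\leqslant\bar h$ satisfies* (9) *and*

$$\sum_j\|x^{j+1}-x^j\|\leqslant A_v.$$

*Its serious iterates converge to, or end at, a KKT point in the sense of* (3).

We prove the theorem by showing that each run is a descent sequence for an exact penalty function. As before, $\|v\|\leqslant r$.

**Lemma 6.2.** *Under* (Q) *there is a constant $K_2$ such that, whenever $h(x)\leqslant\bar h$, each counter $k$ admits $\nu\in[0,K_2]$ with*

$$G^0(z)+\nu G^1(z)\geqslant-K_2\big(\|z-x\|^2+\delta_k\big)\qquad(z\in\mathbf C).\tag{13}$$

*In particular,*

$$\mu H+\nu\,(H-h(x))\leqslant K_2\delta_k.\tag{14}$$

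**Proof.** We claim that there is $\bar\delta>0$ such that $1-\lambda\geqslant\bar\delta$ in (10) whenever $\delta_k\leqslant\bar\delta$. Otherwise there is a sequence of instances of (10) with $\delta_k\to0$ and $\lambda\to1$. Along a subsequence, $x\to x^*$ and $\sigma'\to\sigma^*\in\partial h_2(x^*)$, with $h(x^*)\leqslant\bar h$. In the limit,

$$h_1(z)-h_2(x^*)-\sigma^{*\top}(z-x^*)-h(x^*)_++K_0\|z-x^*\|^2\geqslant0\qquad(z\in\mathbf C).$$

Taking $z=x^*$ gives $h(x^*)\geqslant0$. The left-hand side then vanishes at $x^*$ and is minimized there. Hence $\sigma^*\in\partial h_1(x^*)+N_{\mathbf C}(x^*)$, contrary to (Q).

If $\delta_k\leqslant\bar\delta$, divide (10) by $1-\lambda$ to obtain (13). If $\delta_k>\bar\delta$, take $\nu=0$ and use the boundedness of $G^0$. Finally, (14) is (13) at $z=x$. □

**Lemma 6.3.** *Under* (Q), *put $P=\max\{\mu,K_2/\gamma\}$ and*

$$p_1=f_1+P\max\{h_1,h_2\},\qquad p_2=f_2+Ph_2.$$

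*There is a constant $K$ such that every run with $h(x^1)\leqslant\bar h$ is a $K$-descent sequence for $v$.*

**Proof.** Here $p_v=f_v+Ph_+$. At a serious step from $x=x^j$, the acceptance test gives

$$f_v(x^{j+1})\leqslant f_v(x)+\mu H-\gamma\Delta_j,\qquad h(x^{j+1})\leqslant H-\gamma\Delta_j.\tag{15}$$

Thus all serious iterates satisfy $h\leqslant\bar h$. By (14), $\mu H\leqslant K_2\Delta_j\leqslant P\gamma\Delta_j$. Consequently,

$$h(x^{j+1})_+\leqslant H-\min\{H,\gamma\Delta_j\}\leqslant H-\mu H/P.$$

With (15), this gives $p_v(x^{j+1})\leqslant p_v(x)-\gamma\Delta_j$.

It remains to give a certificate. Put $g_2=\sigma+P\sigma'$ and $g_1=v+g_2$. These vectors are uniformly bounded, and (7) for $l=2$ follows from (2). For $l=1$, take $\nu\leqslant K_2\leqslant P$ from Lemma 6.2. We have

$$P\max\{h_1,h_2\}\geqslant\nu h_1+(P-\nu)h_2,\qquad\max\{h_1(x),h_2(x)\}=h_2(x)+H.$$

Using (2) for $h_2$, we obtain

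$$p_1(z)-p_1(x)-g_1^\top(z-x)\geqslant G^0(z)+\nu G^1(z)-PH-PL\|z-x\|^2.$$

By (13) and (14), the right-hand side is at least $-K(\|z-x\|^2+\Delta_j)$ for a suitable $K\geqslant1/\gamma$. □

**Proof of Theorem 6.1.** (*i*) By Lemma 6.3 and Proposition 4.4(*i*),

$$S_\varepsilon(v)\leqslant\sum_{i:\,4^{-i}>\varepsilon}n_i(v).$$

By Lemma 5.2, an inner loop ending in a serious step $j\in J_i$ has at most $4^{i+1}K_1$ trial steps. Any inner loop has at most $K_1/\varepsilon$ trial steps with $\delta_k>\varepsilon$. Therefore

$$W_\varepsilon(v)\leqslant1+\frac{K_1}\varepsilon+K_1\sum_{i:\,4^{-i}>\varepsilon}4^{i+1}n_i(v).$$

Integration gives both bounds.

(*ii*) Lemma 5.1(*i*) gives $\kappa\|x^{j+1}-x^j\|^2\leqslant\Delta_j$. The bound (9) and the bound on the length now follow from Proposition 4.4(*ii*), applied for each integer $r$.

Let $x^*$ be the limit or the last serious iterate. If there are infinitely many serious steps, then $\Delta_j\to0$. Otherwise the last inner loop either stops with $\delta_k=0$, or is infinite and has $\delta_k\to0$ by Lemma 5.2. In every case we may pass to the limit in (13) and (14) along a subsequence on which $x\to x^*$, $\delta_k\to0$, and $\nu,\sigma,\sigma'$ converge. We keep the same letters for the limits.

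From (14) we get $h(x^*)\leqslant0$ and $\nu h(x^*)=0$. By (13), $x^*$ then minimizes

$$f_1(z)+\nu h_1(z)-(v+\sigma+\nu\sigma')^\top z+K_2\|z-x^*\|^2$$

over $\mathbf C$. Since $\sigma\in\partial f_2(x^*)$ and $\sigma'\in\partial h_2(x^*)$, the optimality condition gives (3). □

**Remark 6.4.** By (9), for almost every $v$ there is $a_v>0$ such that

$$\min_{i\leqslant j}\Delta_i\leqslant\exp(-a_vj/\log^2j)$$

for large $j$. Summing the decreases gives only $O(1/j)$.

The logarithm in (*i*) cannot be improved. Take $\mathbf C=[-1,1]$, $f_1=\varrho x^2/2$ with $0<\varrho\leqslant(1-\gamma)\kappa$, $f_2=0$, $h$ a sufficiently negative constant, $Q=0$ and $\tau_1=\kappa$. For $|v|<\varrho$, with $\phi_1=m_0$, each first trial step is accepted and multiplies the error by $1-\varrho/\kappa$.

Perturbing the constraint removes both (Q) and the condition on the starting point.

**Theorem 6.5.** *Let $\mathbf C$ be compact and convex and let $f_1,f_2,h_1,h_2$ be lower-$C^2$. Replace $h_1(x)$ by $h_1(x)-w^\top x-\beta$. For almost every $w\in\mathbb R^n$, for all but finitely many $\beta\in\mathbb R$, and then for almost every $v$, the following holds. Every run, from any point of $\mathbf C$, has finite length and satisfies* (9) *with a constant depending on $(v,w,\beta)$. Its serious iterates converge to, or end at, a KKT point in the DC sense or an infeasible critical point of the perturbed constraint function.*

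**Proof.** Choose $w$ such that the conclusions of Corollary 4.3 and of Proposition 4.4(*ii*), for every integer $K$, hold for the pair $(h_1,h_2)$ with tilt $w$. Almost every $w$ qualifies. The function $\tilde h(x)=h(x)-w^\top x-\beta$ then has finitely many critical points, and they do not depend on $\beta$. For all but finitely many $\beta$, it satisfies (Q) with some $\bar h>0$. Choose $v$ as in Theorem 6.1(*ii*) for this constraint.

Once a run reaches $\{\tilde h\leqslant\bar h\}$, its remainder is covered by that theorem. Before that, $H>\bar h$, and (10) at $z=x$ gives $1-\lambda\leqslant K_0\delta_k/(\mu\bar h)$. As $G^0-G^1$ is bounded, (10) implies

$$G^1(z)=h_1(z)-h_1(x)-(w+\sigma')^\top(z-x)\geqslant-K\big(\|z-x\|^2+\delta_k\big)\tag{16}$$

on $\mathbf C$, for some integer $K$. By (15), $\tilde h(x^{j+1})\leqslant\tilde h(x^j)-\gamma\Delta_j$. After enlarging $K$, this initial part of the run is a $K$-descent sequence for $(h_1,h_2)$ with tilt $w$. Proposition 4.4(*ii*) gives (9) and finite length for it.

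If the run never leaves $\{\tilde h>\bar h\}$, pass to the limit in (16) as in the preceding proof. The limit is a critical point of $\tilde h$ at which $\tilde h\geqslant\bar h>0$. □

The counting argument also applies to the DC algorithm of [18].

**Corollary 6.6.** *Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex and let $\mathbf C$ be compact and convex. From $x^1\in\mathbf C$, iterate*

$$\sigma^j\in\partial f_2(x^j),\qquad x^{j+1}\in\operatorname*{argmin}_{y\in\mathbf C}\{f_1(y)-(v+\sigma^j)^\top y\}$$

*as long as $\Delta_j:=f_v(x^j)-f_v(x^{j+1})>0$. The supremum over all such sequences of $\#\{j:\Delta_j>\varepsilon\}$ has integral $O(\log(1/\varepsilon))$ over each ball of tilts. If $f_1$ or $f_2$ is strongly convex, then for almost every $v$ all these sequences have finite length.*

**Proof.** For $z\in\mathbf C$, minimality of $x^{j+1}$ and convexity of $f_2$ give

$$f_1(z)-f_1(x^j)-(v+\sigma^j)^\top(z-x^j)\geqslant-\Delta_j.$$

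So we have a $K$-descent sequence for $(f_1,f_2)$, with $K$ uniform over each ball of tilts. If either function is strongly convex, $\Delta_j$ is at least a positive multiple of $\|x^{j+1}-x^j\|^2$. Apply Proposition 4.4. □

## 7. Failure of the Kurdyka–Łojasiewicz inequality

Recall from [3] that $f_v$ has the KL property at $x^*$ if

$$\varphi'\big(f_v(x)-f_v(x^*)\big)\operatorname{dist}(0,\partial f_v(x))\geqslant1$$

for all $x$ near $x^*$ with $f_v(x)>f_v(x^*)$. Here $\varphi$ is continuous and concave on some $[0,a)$, is $C^1$ with $\varphi'>0$ on $(0,a)$, and has $\varphi(0)=0$.

**Proposition 7.1.** *There are convex functions $f_1,f_2:\mathbb R^2\to\mathbb R$ and a set of tilts of positive measure such that, for each of these tilts, $f_v$ has a unique global minimizer $x^*$ and fails the KL property at $x^*$. Moreover, no estimate*

$$\operatorname{dist}\big(x,(\partial f_v)^{-1}(0)\big)\leqslant A\operatorname{dist}(0,\partial f_v(x))^\alpha,\qquad A,\alpha>0,$$

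*holds near $x^*$.*

**Proof.** *Construction.* Put $\ell_0=1$ and, for $k\geqslant1$,

$$r_k=4^{-k}\ell_{k-1}/2,\qquad\eta_k=r_k^k,\qquad\sqrt{\ell_k}=2^{-k-4}\eta_k.$$

Build a Cantor set from $[0,1]$ by keeping, in each interval of generation $k-1$, its two end intervals of length $\ell_k$. Distinct intervals of generation $k$ are at least $\ell_{k-1}/2$ apart. Let $u$ be a convex $C^1$ function on $\mathbb R$ whose derivative is the associated Cantor function. Thus $u'$ maps each interval $I$ of generation $k$ onto a dyadic interval of length $2^{-k}$. The midpoint of this dyadic interval is $a_I=u'(t_I)$, where $t_I$ is the midpoint of $I$. Put $U(t,z)=u(t)+z^2/2$.

For $z_0\in\eta_k\mathbb Z$, call $\{(t,z):|z-z_0|<\sqrt{\ell_k}\}$ a band of generation $k$. Inductively on $k\geqslant1$, select those bands of generation $k$ that meet no selected band of an earlier generation. The selected bands are pairwise disjoint.

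For each selected band and each interval $I$ of the same generation, let $\Pi_{I,z_0}$ be the tangent plane of $U$ at $(t_I,z_0)$, raised by $\ell_k/2$. We have $|u'-a_I|\leqslant2^{-k-1}$ on $I$ and $|u'-a_I|\geqslant2^{-k-1}$ outside $I$. Hence

$$I\times\{z_0\}\subset\{\Pi_{I,z_0}>U\}\subset\{\operatorname{dist}(t,I)<2^k\ell_k,\ |z-z_0|<\sqrt{\ell_k}\}.$$

Let $\tilde U$ be the supremum of $U$ and all these planes. It is convex and $U\leqslant\tilde U\leqslant U+1$. Define $f_1=4\tilde U$ and $f_2=3U$. Then $f\geqslant U$, with equality outside the selected bands.

Since $2^k\ell_k<\ell_{k-1}/2$, we have $\tilde U=\Pi_{I,z_0}$ near $I\times\{z_0\}$. There $f$ is $C^1$, and

$$\nabla f(t,z_0)=\big(a_I-3(u'(t)-a_I),\ z_0\big)\qquad(t\in I).\tag{17}$$

As $t$ ranges over $I$, the first component covers $u'(I)$ and both adjacent dyadic intervals.

*Choice of the tilts.* Take $v_1\in(0,1)$ with $\operatorname{dist}(v_1,2^{-k}\mathbb Z)\geqslant4^{-k}$ for all large $k$. By the Borel–Cantelli lemma, almost every $v_1$ qualifies. Take $v_2\in[0,1]$ with $\operatorname{dist}(v_2,\eta_k\mathbb Z)\geqslant2\sqrt{\ell_k}$ for all $k\geqslant1$. This excludes a set of measure at most $\sum_k8\sqrt{\ell_k}/\eta_k=1/2$.

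As $v_1$ is not dyadic, there is a unique $t^*$ with $u'(t^*)=v_1$, and it lies in the Cantor set. The point $x^*=(t^*,v_2)$ is the unique minimizer of $U(x)-v^\top x$ and lies in no band. It is therefore the unique minimizer of $f_v$.

*Nearly critical points.* Let $z_k\in\eta_k\mathbb Z$ be nearest to $v_2$. Its band lies within distance $\eta_k$ of the line $z=v_2$. Earlier bands are at distance at least $\sqrt{\ell_{k-1}}>\eta_k$ from this line, so the band of $z_k$ is selected.

Let $I$ be the sibling of the interval of generation $k$ containing $t^*$. By (17), there is $t_k\in I$ such that $x_k=(t_k,z_k)$ satisfies

$$\|\nabla f_v(x_k)\|=|z_k-v_2|\leqslant r_k^k.$$

Clearly $x_k\to x^*$. Between $t^*$ and $t_k$ lies a gap of length at least $\ell_{k-1}/2$, on which $u'$ is a constant in $2^{-k}\mathbb Z$. Since $f\geqslant U$, for large $k$ we obtain

$$\|x_k-x^*\|\geqslant r_k,\qquad s_k:=f_v(x_k)-f_v(x^*)\geqslant\int_{t^*}^{t_k}(u'(t)-v_1)\,dt\geqslant r_k.$$

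The KL property and concavity would give $1\leqslant\varphi'(s_k)s_k\leqslant\varphi(s_k)\to0$, which is impossible.

Finally, apply Corollary 4.3 on a large ball. After discarding a null set of tilts, $x^*$ is an isolated critical point. The error bound would then give $r_k\leqslant Ar_k^{k\alpha}$ for all large $k$, which is also impossible. □

Here $f_2$ is $C^1$, so $f$ is lower-$C^1$ and belongs to the class studied in [5]. Theorem 6.1 applies to it on any ball, with $h\equiv-1$.

## 8. Conclusion

For differences of lower-$C^2$ functions on a compact convex set, under a constraint qualification and from feasible starting points, the bundle method needs a logarithmic number of serious steps on average over tilts in a ball. Its serious iterates have finite length for almost every tilt. Both facts follow from a bound on nearly critical values that remains valid when the KL inequality fails. We do not know whether the iterated logarithm in (9) can be removed, or whether some method can attain the same bounds without access to the decomposition.
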